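# Capacity of Quantum Symmetric Private Information Retrieval with Interactive Queries When All Communication Is Counted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear protocols for symmetric private information retrieval (SPIR) with colluding and unresponsive servers have high download rates, but their standard query grows linearly with the number $f$ of files. For every fixed multi-target monotone span program, we show that a user and entangled servers can generate this query with $O(\kappa\log f)$ qubits of two-way communication. Here $\kappa=\min\{\varepsilon^{-2},\log(\varepsilon^{-1}\log f)\}$, and $\varepsilon$ is the error in user secrecy. The servers share $O(\kappa f)$ qubits in advance. User secrecy holds even if this state is replaced by any other and all servers deviate from the protocol, provided that the forbidden coalition does not communicate with the remaining servers.

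We then determine the capacity when every transmitted bit and qubit is counted. In our model, the user starts without entanglement, all $n$ servers take part in a file-independent query phase, any $r$ answers must suffice, and any $t$ servers may collude. As $f\to\infty$ and $\varepsilon\to0$, the capacity is $(r-t)/\max\{n/2,n-t\}$ for files of length $\omega(\log f)$, and zero for files of length $o(\log f)$. Generating the query of our capacity-achieving protocol takes $\Omega(f)$ bits with classical interaction and shared randomness. It also takes $\Omega(f)$ bits with entangled servers that receive only one classical message each.

## I. Introduction

In private information retrieval (PIR) [2], a user retrieves one of $f$ files from several servers without revealing its index. In symmetric PIR (SPIR) [3], the user also learns nothing about the other files. The subject has developed along two lines, which measure efficiency differently.

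The first line counts only the download [4]. With $n$ servers, of which $r$ respond and $t$ collude, the classical SPIR capacity is $(r-t)/n$ [5]. For entangled servers and $r=n$, it is $\min\{1,2(n-t)/n\}$ [6]. Hayashi and Song [1] treated general access structures through multi-target monotone span programs (MMSPs) and introduced entanglement between the user and the servers, which gives the rate $2(r-t)/n$. Further adversarial models are studied in [7]. The constructions of [1] and [5] share one *standard query*, of length $\Theta(f)$. Their rates therefore describe the actual cost only when the file length greatly exceeds the number of files.

The second line counts all communication and concentrates on one-bit files. Two classical servers achieve subpolynomial cost [8], recently improved to $2^{O((\log\log f)^2)}$ [9]. High-rate protocols with sublinear upload are known, at rates below capacity [10]. With one quantum server, entanglement with the user gives cost $O(\log f)$ [12]. However, that protocol is private only against a restricted class of servers, and some restriction is unavoidable [13]. Hayashi and Song pointed to this large advantage in non-symmetric PIR, whereas the advantage that they obtained in SPIR is a factor of two.

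This paper joins the two lines. **For every MMSP, interaction and entanglement among the servers reduce the cost of the standard query exponentially, while the download remains unchanged.** For threshold structures and $m$-bit files, the total cost becomes
$$
\frac{\max\{n/2,\;n-t\}}{r-t}\,m+O(\kappa\log f),\qquad \kappa=\min\{\varepsilon^{-2},\log(\varepsilon^{-1}\log f)\}.
$$
We prove that the leading coefficient is optimal in our model as $f\to\infty$ and $\varepsilon\to0$, and that a total cost of order $\log f$ is necessary. The price is a statistical error $\varepsilon$ in user secrecy, two-way quantum communication, and the participation of all servers in the query phase. All of that phase except its last message can be completed before the index is chosen.

**Table I.** Comparison for fixed $(r,t,n)$. The total includes the delivery of any entanglement to the user.

| Protocol | Total communication | Query phase | User secrecy |
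|---|---|---|---|
| Classical [5] | $\frac{n}{r-t}m+\Theta(f)$ | one message | perfect |
| Quantum [1] | $\frac{\max\{n/2,n-t\}}{r-t}m+\Theta(f)$ | one message | perfect |
| This paper | $\frac{\max\{n/2,n-t\}}{r-t}m+O(\kappa\log f)$ | interactive, quantum | error $\varepsilon$ |

The standard query is a secret sharing of a unit vector, as in a distributed point function [14]. A trusted dealer could distribute it in advance for a random index, and the problem would then be trivial [15]. We use no such dealer, and our secrecy guarantee holds for every initial state. Under this requirement, a classical setup amounts to shared randomness, for which we prove a linear lower bound.

Our constructions use several earlier ideas. Testing a server with an index in superposition comes from quantum private queries [16]. Computing an inner product, receiving a phase, and uncomputing is Le Gall's technique [11], which was applied recursively in [12]. Keeping shares of both $a$ and $\alpha a$ for a secret key $\alpha$ is familiar from [17], [18], and building a point function level by level is familiar from [20]. Our main technical step, Lemma 1, is related to the principle that quantum authentication implies encryption [19]. It has to hold, however, when no server is honest and the servers jointly know the key.

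The paper is organized as follows. Section II fixes notation, and Section III defines our models. Section IV states the results. Sections V and VI give two protocols for query generation. Section VII proves the capacity theorem, and Section VIII proves the lower bounds for query generation. Section IX gives an example, and Section X concludes. The Appendix proves Lemma 1.

## II. Preliminaries

### A. Finite fields and quantum systems

Logarithms are to base two, and all systems are finite-dimensional. The *distance* between two states is $\frac12\|\rho-\sigma\|_1$.

For a finite field of characteristic $p$, put $\chi(z)=\exp(2\pi i\,\mathrm{tr}(z)/p)$. For two arrays of the same shape, $v\cdot w$ is the sum of their entrywise products. We define
$$
\mathsf X(w)|v\rangle=|v+w\rangle,\qquad \mathsf Z(w)|v\rangle=\chi(w\cdot v)|v\rangle .
$$
The Fourier basis $|\tilde\eta\rangle\propto\sum_v\chi(-\eta\cdot v)|v\rangle$ satisfies
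$$
\mathsf X(w)|\tilde\eta\rangle=\chi(\eta\cdot w)|\tilde\eta\rangle. \tag{1}
$$
In this basis, the uniform superposition over a subspace is supported on its orthogonal complement.

### B. Access structure and standard query

An *access structure* $(\mathfrak A,\mathfrak B)$ on $[n]$ consists of an increasing family of qualified sets and a disjoint decreasing family of forbidden sets. In the $(r,t,n)$ threshold structure, these are the sets of size at least $r$ and at most $t$, respectively.

Let $(G,F)$ be a matrix over a finite field $\mathbb F$ whose rows are partitioned among the servers. Let $P_{\mathcal A}$ select the rows of the servers in $\mathcal A$. Following [1], [5], we call $(G,F)$ an *$(\mathfrak A,\mathfrak B)$-MMSP* if two conditions hold.

- **Acceptance.** For each $\mathcal A\in\mathfrak A$, the columns of $P_{\mathcal A}F$ are linearly independent modulo $\operatorname{Im}P_{\mathcal A}G$.
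- **Rejection.** Each $\mathcal B\in\mathfrak B$ is *rejected*, which means that some matrix $F^{\mathcal B}=F+GV$ satisfies $P_{\mathcal B}F^{\mathcal B}=0$.

A *sharing* of $a=(a_0,\dots,a_{L-1})$ is a tuple of matrices $(a_lF+GV_l)_{l<L}$, of which each server holds its own rows. It is *uniform* if the $V_l$ are independent and uniform. By rejection, the part of a uniform sharing held by a forbidden set is independent of $a$.

We write $a\otimes F=(a_lF)_l$, and $|\mathbf 0_L\rangle$ for the uniform superposition of all sharings of the zero vector of length $L$. Measuring $\mathsf X(a\otimes F)|\mathbf 0_L\rangle$ in the computational basis gives a uniform sharing of $a$. We use the same notions over extension fields of $\mathbb F$.

The files are indexed by $\{0,\dots,f-1\}$. The *standard query* of [1] for index $k$ is a uniform sharing of the unit vector $e_k\in\mathbb F^f$.

### C. Standard estimates

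We use the following facts.

- **(T1)** For a subnormalized state $\rho$ and a projection $\Pi$, we have $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\operatorname{Tr}(I-\Pi)\rho}$ [22].
- **(T2)** If a marginal of $\rho$ is within distance $\delta$ of $\tau$, then some extension of $\tau$ is within distance $\sqrt{2\delta}$ of $\rho$. Likewise, purifications of two states within distance $\delta$ are within distance $\sqrt{2\delta}$, up to an isometry on the purifying system. Both statements follow from Uhlmann's theorem [22].
- **(T3)** For two states within distance $\delta$, the conditional entropies $S(M|Y)$ differ by at most $2\delta\log\dim M+2$ [23].
- **(T4)** For $d_1\times d_2$ matrices $N_0,\dots,N_{f-1}$ of norm at most one and independent uniform signs $\sigma_k$, we have $\mathbb E\|\sum_k\sigma_kN_k\|\le\sqrt{2f\ln(d_1+d_2)}$ [24].

## III. Our models

### A. Query phase

The servers start with a prescribed joint state, which is independent of the user and the files. The user holds an index $K$ and exchanges messages with all servers over private channels. The servers neither communicate with each other nor use the files in this phase. The schedule and the message lengths are fixed.

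The cost $\Gamma_Q$ is the total number of qubits sent in both directions. A classical bit counts as one qubit.

**Definition 1 (User secrecy).** A query phase is *$\varepsilon$-secret* if the following holds for every $\mathcal B\in\mathfrak B$. Replace the servers' initial state by any state. Let $\mathcal B$ and its complement each act as a single party with an arbitrary strategy, with no communication between these two parties. Then the final states of $\mathcal B$ for any two values of $K$ are within distance $\varepsilon$.

Uploading the standard query satisfies this definition with $\varepsilon=0$. For interactive protocols the definition is demanding, because the servers may try to signal to each other through the user's reactions.

A query phase *generates the standard query* if, with honest servers and the prescribed state, it always ends with the servers holding a uniform sharing of $e_K$.

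### B. Two-phase SPIR

Every server stores the $m$-bit files $M_0,\dots,M_{f-1}$. After the query phase, server $j$ applies to its memory a channel that depends on the files, and sends the output $D_j$. The user sends nothing further. We denote the user's memory by $U$.

**Definition 2.** A two-phase protocol is *$\varepsilon$-correct* if, for all files, all $K$, and all $\mathcal A\in\mathfrak A$, the user recovers $M_K$ from $UD_{\mathcal A}$ with probability at least $1-\varepsilon$. It has *server secrecy* if, for each $K$, the state of $UD_{[n]}$ depends on the files only through $M_K$. Its *total cost* is
$$
\Gamma=\Gamma_Q+\sum_{j=1}^n\log\dim D_j .
$$

As in [1], correctness and server secrecy refer to honest executions, and all $n$ answers are counted. Entanglement among the servers is free, whereas entanglement with the user must be established in the query phase.

## IV. Main results

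Throughout, $f\ge2$, and $\kappa=\min\{\varepsilon^{-2},\log(\varepsilon^{-1}\log f)\}$ for $0<\varepsilon\le1/2$. Implied constants depend only on the access structure and the MMSP.

**Theorem 1 (Query generation).** For every $(\mathfrak A,\mathfrak B)$-MMSP and every $0<\varepsilon\le1/2$, there is an $\varepsilon$-secret query phase that generates the standard query with
$$
\Gamma_Q=O(\kappa\log f).
$$
The prescribed state is a stabilizer state of size $O(\kappa f)$ qubits. Only the last message depends on $K$, and it consists of $\lceil\log f\rceil$ classical bits for each server.

Hence the upload of every standard linear SPIR protocol of [1], classical or quantum, can be replaced by this query phase. The download is unchanged. So are correctness and server secrecy, since they hold for each fixed value of the query.

**Theorem 2 (Capacity).** Consider the $(r,t,n)$ threshold structure with $n\ge r>t\ge1$, and put
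$$
C=\frac{r-t}{\max\{n/2,\;n-t\}} .
$$

**(a)** For all $m$, $f$, and $0<\varepsilon\le1/2$, there is a $0$-correct, $\varepsilon$-secret two-phase protocol with server secrecy and
$$
\Gamma\le m/C+O(\kappa\log f).
$$

**(b)** Every $\varepsilon$-correct, $\varepsilon$-secret two-phase protocol, with or without server secrecy, satisfies
$$
(C+2/f)\,\Gamma\ge(1-4\sqrt\varepsilon)\,m-3 .
$$

**(c)** Every $\frac13$-correct two-phase protocol satisfies $f\le4^\Gamma(2\Gamma+3)$.

Consequently, as $f\to\infty$ with vanishing errors, the largest achievable limit of $m/\Gamma$ is $C$ if $m=\omega(\log f)$, and zero if $m=o(\log f)$.

For the last statement, take $\varepsilon=((\log f)/m)^{1/4}$ in (a), which makes the second term $o(m)$. Part (b) gives the matching bound, and (c) gives $\Gamma\ge(\frac12-o(1))\log f$.

**Theorem 3 (Lower bounds for query generation).** Suppose that the union of two forbidden sets is not rejected by $(G,F)$. Consider a query phase that generates the standard query. Assume that, in honest executions, the views of any forbidden set for any two indices are within distance $\varepsilon<1/2$.

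**(a)** If the protocol is classical, with any number of rounds, and the servers start with a common random string and independent private coins, then
$$
\Gamma_Q\ge(f-1)\log\frac{2}{1+2\varepsilon}.
$$

**(b)** If the servers share any entangled state, but the phase consists of one classical message from the user to each server, then
$$
\Gamma_Q\ge(1-2\varepsilon)^2f/6-1 .
$$

The hypothesis on $(G,F)$ holds for the MMSP used in Theorem 2(a), for all $n\ge r>t\ge1$. Part (a) covers every classical protocol that satisfies Definition 1, whatever correlated randomness it prescribes, because the initial state may give the entire setup to every server. Thus Theorems 1 and 3 give an exponential separation between quantum and classical query generation.

## V. Query generation by random testing

This section proves Theorem 1 with $\varepsilon^{-2}$ in place of $\kappa$. The rejection condition allows the complement of a forbidden set to undo the preparation of a query without help from that set. If this restores the user's superposition, the forbidden set cannot have kept a record of the index.

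Let $b$ be the number of maximal forbidden sets, and put $J=\lceil4b/\varepsilon^2\rceil$. The servers share $J$ copies of $|\mathbf 0_f\rangle$.

> **Protocol 1.** The user secretly draws $N\in[J]$ uniformly. Steps 1 and 2 are performed for the trials $i=1,\dots,N$.
>
> **STEP 1: Preparation.** The user prepares $|\Psi\rangle=f^{-1/2}\sum_k|k\rangle_0|k\rangle_1\cdots|k\rangle_n$ and sends register $j$ to server $j$. Controlled on $k$, each server applies its part of $\mathsf X(e_k\otimes F)$ to the $i$-th copy. It then returns the register.
>
> **STEP 2: Test.** If $i<N$, the user announces a uniformly random maximal forbidden set $\mathcal B^*$ and sends register $j$ back to each server $j\notin\mathcal B^*$. Controlled on $k$, these servers apply their parts of $\mathsf X(-e_k\otimes F^{\mathcal B^*})$ and return the registers. The user tests the projection $|\Psi\rangle\langle\Psi|$ and keeps the result secret.
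>
> **STEP 3: Shift.** After trial $N$, the user announces the end of the trials and measures register $0$, obtaining $K'$. If all tests passed, the user sends $K-K'\bmod f$ to every server. Otherwise, the user sends one uniformly random residue to every server. The servers measure the $N$-th copy in the computational basis and rotate its $f$ positions by the received amount.

Padding with blank messages gives a fixed schedule of cost $O(J\log f)$.

**Generation.** With honest servers, a test trial applies $\mathsf X(e_k\otimes(F-F^{\mathcal B^*}))$ in total. This fixes $|\mathbf 0_f\rangle$, so every test passes. Trial $N$ gives a uniform sharing of $e_{K'}$, and the rotation turns it into a uniform sharing of $e_K$.

**User secrecy.** Fix $\mathcal B\in\mathfrak B$, a maximal forbidden set $\mathcal B^*\supset\mathcal B$, an initial state, and the servers' strategies. Consider the experiment in which all $J$ trials are tested. Up to Step 1 of trial $i$, it coincides with the protocol conditioned on $N=i$.

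Let $p_i$ be the probability that the first failed test is the $i$-th, conditioned on $\mathcal B^*$ being chosen in trial $i$. First failures in different trials are disjoint events, so
$$
\sum_{i=1}^Jp_i\le b. \tag{2}
$$

Let $\rho_i$ be the subnormalized state of register $0$ and the memory of $\mathcal B$ after Step 1 of trial $i$, on the event that all earlier tests passed. The operations that precede the measurement in the test for $\mathcal B^*$ touch neither of these systems. Moreover, register $0$ is completely mixed in $|\Psi\rangle$. Hence (T1) gives a positive operator $\tau_i$ with
$$
\|\rho_i-(I/f)\otimes\tau_i\|_1\le2\sqrt{p_i}.
$$

Suppose that $N=i$. If an earlier test failed, the last message is uniform and independent of everything else. The same would be true on the remaining event if $\rho_i$ were replaced by $(I/f)\otimes\tau_i$. Therefore the final states of $\mathcal B$ for two indices are within distance $2\sqrt{p_i}$. Averaging over $N$ and using (2), we obtain the bound $2\sqrt{b/J}\le\varepsilon$. ∎

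## VI. Query generation by authenticated phases

This section proves Theorem 1 with $\log(\varepsilon^{-1}\log f)$ in place of $\kappa$. Here the servers never receive the index, even in superposition. Instead, the user multiplies a long shared vector by secret scalars while handling only a constant number of qudits.

### A. Protocol

Put $\ell=\lceil\log f\rceil$. Let $\mathbb K$ be the smallest extension of $\mathbb F$ whose order satisfies $q\ge(4\ell/\varepsilon)^8$. Fix an $\mathbb F$-linear map $\pi:\mathbb K\to\mathbb F$ with $\pi(1)=1$. All sharings in this section are over $\mathbb K$, and a subscript $j$ denotes the part held by server $j$. For each $i<\ell$, the servers share four copies of $|\mathbf 0_{2^i}\rangle$.

> **Protocol 2.**
>
> **STEP 1: Preparation.** The user draws independent uniform bits $b_0,\dots,b_{\ell-1}$ and keys $\alpha_0,\dots,\alpha_\ell\in\mathbb K$, and distributes a uniform sharing $y$ of $\alpha_0$. The servers set $x=F$, which is a sharing of $1$. Steps 2–4 are performed for the levels $i=0,\dots,\ell-1$.
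>
> **STEP 2: Servers' encoding.** On its part of each of the four copies of $|\mathbf 0_{2^i}\rangle$, server $j$ reversibly computes
> $$|\tilde\eta_j\rangle|0,0\rangle\mapsto|\tilde\eta_j\rangle|\eta_j\cdot x_j,\ \eta_j\cdot y_j\rangle .$$
> It sends the eight new qudits to the user. Denote their values by $(c_j,c_j')\in\mathbb K^4\times\mathbb K^4$, and put $(c,c')=\sum_j(c_j,c_j')$.
>
> **STEP 3: User's phase.** The user performs the two-outcome projective measurement that asks whether $c'=\alpha_ic$. If so, the user applies the phase $\chi(\beta\cdot c)$, where
> $$\beta=\big(1-b_i,\ b_i,\ \alpha_{i+1}(1-b_i),\ \alpha_{i+1}b_i\big).$$
> Otherwise, the user applies the phase $\chi(\theta\cdot(c,c'))$ with a fresh uniform $\theta\in\mathbb K^8$. The user returns each message to its sender and does not announce the outcome.
>
> **STEP 4: Update.** The servers undo the computation of Step 2 and measure the four copies in the computational basis. The new $x$ is the concatenation of the first two outcomes, and the new $y$ is that of the last two.
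>
> **STEP 5: Shift.** After the last level, the user sends $K-K'\bmod2^\ell$, where $K'=\sum_ib_i2^i$. The servers rotate the positions of $x$ by this amount, keep the first $f$ positions, and apply $\pi$ entrywise.

The cost is $O(\ell\log q)$, and the prescribed state has size $O(f\log q)$ qubits. Since $\log q=O(\log(\varepsilon^{-1}\log f))$, these are the required bounds.

### B. Generation

Suppose that $x$ and $y$ are sharings of $a$ and $\alpha_ia$ at the start of level $i$. The Fourier label $\eta^{(h)}$ of the $h$-th copy is orthogonal to all sharings of zero. Therefore the $h$-th component of $c$ is $\eta^{(h)}\cdot(a\otimes F)$, and $c'=\alpha_ic$. The measurement succeeds without disturbing the state.

By (1), once the messages are uncomputed, the user's phase has applied $\mathsf X(\beta_h\,a\otimes F)$ to the $h$-th copy. The new $x$ and $y$ are thus uniform sharings of $a'=((1-b_i)a,\,b_ia)$ and $\alpha_{i+1}a'$.

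Starting from $a=1$, we reach a uniform sharing of $e_{K'}$. Since $F$ and $G$ have entries in $\mathbb F$, Step 5 gives a uniform sharing of $e_K$ over $\mathbb F$.

### C. User secrecy

Fix $\mathcal B\in\mathfrak B$. Let $\mathcal S$ consist of the memory and the messages of $\mathcal B$, and let $\mathcal T$ consist of those of the other servers. Let $\Lambda_{\alpha,\beta}$ be the channel that Step 3 applies to $\mathcal S\otimes\mathcal T$ with key $\alpha$. Let $\Delta$ be the channel on $\mathcal S$ that measures $\sum_{j\in\mathcal B}(c_j,c_j')$ and forgets the outcome.

**Lemma 1.** Let $(\rho_\alpha)_{\alpha\in\mathbb K}$ be any states on $\mathcal S\otimes\mathcal T$ that have the same marginal $\tau$ on $\mathcal S$. For every fixed $\beta\in\mathbb K^4$ and uniform $\alpha$,
$$
\tfrac12\big\|\mathbb E_\alpha\operatorname{Tr}_{\mathcal T}\Lambda_{\alpha,\beta}(\rho_\alpha)-\Delta(\tau)\big\|_1\le2q^{-1/4}.
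$$

The lemma is proved in the Appendix. Note that the joint state may depend arbitrarily on $\alpha$, and the measurement may succeed with any probability.

Fix the bits $b_0,\dots,b_{\ell-1}$, the initial state, and the strategies. Let $\rho^{(i)}_\alpha$ be the state of all servers after $i$ executions of Step 3, conditioned on $\alpha_i=\alpha$. We claim that there are states $\hat\rho^{(i)}_\alpha$ with the following properties:

1. The state $\hat\rho^{(i)}_\alpha$ is within distance $2iq^{-1/8}$ of $\rho^{(i)}_\alpha$.
2. Its marginal on $\mathcal B$ depends neither on $\alpha$ nor on the bits.

For $i=0$, the real states have these properties by the rejection condition.

Assume the claim for $i$. Apply to $\hat\rho^{(i)}_\alpha$ the operations by which the two parties produce their next messages. These operations are local, so the resulting states $\rho_\alpha$ have a common marginal $\tau$ on $\mathcal S$, which does not depend on the bits.

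Now fix $\alpha_{i+1}=\alpha'$. This fixes $\beta$, while $\alpha_i$ remains uniform. By monotonicity and convexity of the distance, $\mathbb E_\alpha\Lambda_{\alpha,\beta}(\rho_\alpha)$ is within $2iq^{-1/8}$ of $\rho^{(i+1)}_{\alpha'}$. By Lemma 1 and (T2), it is also within $2q^{-1/8}$ of a state whose marginal is exactly $\Delta(\tau)$. We take this state as $\hat\rho^{(i+1)}_{\alpha'}$, which proves the claim.

Thus, for every value of $K'$, the state of $\mathcal B$ before Step 5 is within $2\ell q^{-1/8}$ of one fixed state. Since $K'$ is uniform, the final state of $\mathcal B$ is equally close to that fixed state together with an independent uniform residue. The final states for two indices are therefore within $4\ell q^{-1/8}\le\varepsilon$.

Choosing the cheaper of Protocols 1 and 2 proves Theorem 1. ∎

## VII. Proof of Theorem 2

### A. Achievability

The answer phase is the linear entanglement-assisted protocol of [1], which we instantiate with Reed–Solomon codes and verify directly.

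Take a field $\mathbb F$ of characteristic two with distinct elements $a_1,\dots,a_n$. Choose $v_j$ with $v_j^2=\prod_{i\ne j}(a_j-a_i)^{-1}$, and put
$$
R_s=\{(v_jg(a_j))_{j\in[n]}:\ g\in\mathbb F[X],\ \deg g<s\}.
$$
Lagrange interpolation gives $\sum_jv_j^2g(a_j)=0$ whenever $\deg g\le n-2$, so $R_s^\perp=R_{n-s}$.

Let the columns of $G$ be a basis of $R_t$, and let those of $F$ extend it to a basis of $R_r$. Restriction to any $s$ coordinates is a bijection from $R_s$ to $\mathbb F^s$. Hence $(G,F)$ is an MMSP for the $(r,t,n)$ structure. It rejects no set of size $t+1$, so it also satisfies the hypothesis of Theorem 3.

Generate the standard query once by Theorem 1. Divide the files into blocks $(M_k',M_k'')\in\mathbb F^{r-t}\times\mathbb F^{r-t}$. For each block, the servers share
$$
|\Phi\rangle\propto\sum_{w\in R_{\max\{t,n-t\}}}|w\rangle_{D_1\cdots D_n}\,|w+R_t\rangle_E
$$
and two independent uniform elements of $R_t$. The system $E$ consists of $\max\{0,n-2t\}$ qudits. Server 1 sends it to the user during the query phase. The user's messages do not depend on $E$, so user secrecy is unaffected.

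Write the query as $(Q_k)_k$. The servers locally compute their coordinates of $\sum_kQ_kM_k'$ and $\sum_kQ_kM_k''$, and add the two random elements. For each fixed query, this gives independent uniform vectors
$$
x\in FM_K'+R_t,\qquad z\in FM_K''+R_t.
$$
Server $j$ applies $\mathsf X(x_j)\mathsf Z(z_j)$ to $D_j$ and sends it. The distribution of $(x,z)$ depends only on $M_K$, which gives server secrecy.

For correctness, let $|\mathcal A|=r$, and let $u\in R_t^\perp=R_{n-t}$ be supported on $\mathcal A$. The following two unitaries on $D_{\mathcal A}E$ fix $|\Phi\rangle$:

- $\mathsf Z(u)$, together with the phase $\chi(-u\cdot w)$ on $|w+R_t\rangle_E$;
- $\mathsf X(u)$, together with the shift of $E$ by $u+R_t$.

The encoded state is an eigenvector of these unitaries, with eigenvalues $\chi(u\cdot x)$ and $\chi(-u\cdot z)$. As $u$ varies, the eigenvalues determine $P_{\mathcal A}x$ and $P_{\mathcal A}z$ modulo $P_{\mathcal A}R_t$. By acceptance, they determine $M_K'$ and $M_K''$.

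Each block carries $2(r-t)$ symbols and costs $\max\{n,2n-2t\}$ qudits. Adding the cost of the query proves (a). ∎

### B. Converse for the rate

Let the files be independent and uniform, and consider honest executions. Let the user keep the environment of all its operations in $U$. This does not change the servers' states and cannot harm decoding.

When the servers' side is also purified, the Schmidt rank between $U$ and the rest starts at one and at most doubles with each transmitted qubit. Hence
$$
S(U)\le\Gamma_Q. \tag{3}
$$

Put $d=\frac1n\sum_j\log\dim D_j$. Averaging over $k$ and over all sets $\mathcal A$ of size $s$, define
$$
h(s)=\mathbb E\,S(UD_{\mathcal A}),\qquad g(s)=\mathbb E\,S(UD_{\mathcal A}|M_k),\qquad I_s=h(s)-g(s),
$$
where the entropies are evaluated in the execution with $K=k$.

**Upper bound on $I_r-I_t$.** Subadditivity and the Araki–Lieb inequality give
$$
h(r)-h(t)\le(r-t)d,\qquad g(t)-g(r)\le(r-t)d.
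$$
Therefore $I_r-I_t\le2(r-t)\Gamma/n$.

By strong subadditivity, $g$ is concave. We have $g(n)\ge0$ because $M_k$ is classical, and $g(t)\le\Gamma_Q+td$ by (3). Thus
$$
g(t)-g(r)\le\frac{r-t}{n-t}\,(\Gamma_Q+td).
$$
Adding the bound on $h(r)-h(t)$ gives $I_r-I_t\le(r-t)\Gamma/(n-t)$. Together, the two bounds give
$$
I_r-I_t\le C\,\Gamma. \tag{4}
$$

**Lower bound on $I_r-I_t$.** Fano's inequality gives $I_r\ge(1-\varepsilon)m-1$.

Fix $\mathcal B$ of size $t$. Let $P$ be a system that contains $U$ and purifies the memory of $\mathcal B$ at the end of the query phase. A subscript on a mutual information indicates the value of $K$. User secrecy, (T2), and (T3) give
$$
I(M_k;UD_{\mathcal B})_k\le I(M_k;PD_{\mathcal B})_k\le I(M_k;PD_{\mathcal B})_0+2\sqrt{2\varepsilon}\,m+2 .
$$
The files are independent of each other and of $P$, so
$$
\sum_kI(M_k;PD_{\mathcal B})_0\le I(M_0\cdots M_{f-1};D_{\mathcal B}|P)_0\le2\log\dim D_{\mathcal B}\le2\Gamma .
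$$
Hence $I_t\le2\Gamma/f+2\sqrt{2\varepsilon}\,m+2$. Combining these bounds with (4) and $\varepsilon+2\sqrt{2\varepsilon}\le4\sqrt\varepsilon$ proves (b). ∎

### C. Logarithmic lower bound

Let $u$ be the number of uploaded qubits. Run the honest servers on a file vector $\vec M$, with each uploaded qubit replaced by half of a Bell pair. Let $\omega_{\vec M}$ be the joint state of the other halves and all downloaded systems. Its dimension is $2^\Gamma$.

By teleportation with postselection, for each $k$ there is a measurement on this state that reproduces the user's output probabilities multiplied by $4^{-u}$. Two distinct file vectors differ at some index $k$. By $\frac13$-correctness, their states differ by at least $4^{-\Gamma}/3$ in trace norm.

These states lie in the unit ball of a real normed space of dimension $4^\Gamma$. The volume bound gives
$$
2^f\le(1+6\cdot4^\Gamma)^{4^\Gamma},
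$$
which proves (c). ∎

## VIII. Proof of Theorem 3

Let $\mathcal B_1,\mathcal B_2$ be forbidden sets whose union is not rejected. We may take them to be disjoint. There is a linear functional, supported on their rows, that vanishes on every matrix $GV$ and equals one on $F$. Applying it to each position of the query, the two coalitions locally obtain $w_1,w_2\in\mathbb F^f$ with
$$
w_1+w_2=e_K. \tag{5}
$$

### A. Classical interaction

Let $\Omega$ be the common random string, and let $K=0$. Given $\Omega$ and all transcripts, the private coins of different servers are independent. Hence $w_1$ and $w_2$ are conditionally independent. By (5), both are then determined, so
$$
H(w_1|\Omega)\le\Gamma_Q. \tag{6}
$$

Write $\mathcal L_k$ for the law under $K=k$, and $\approx$ for distance at most $\varepsilon$. Secrecy for the two coalitions and (5) give
$$
\mathcal L_0(\Omega,w_1)\approx\mathcal L_k(\Omega,w_1)=\mathcal L_k(\Omega,e_k-w_2)\approx\mathcal L_0(\Omega,e_k-w_2)=\mathcal L_0(\Omega,w_1+e_k-e_0).
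$$
Let $w$ be $w_1$ without its coordinate $0$. For each $k\ne0$, adding $e_k$ to $w$ changes the law of $(\Omega,w)$ by at most $2\varepsilon$.

Consider any guess of the $k$-th coordinate of $w$ from $\Omega$ and the other coordinates. The events that it is correct before and after adding $e_k$ are disjoint, so it succeeds with probability at most $\frac12+\varepsilon$. This coordinate therefore has conditional entropy at least $\log\frac2{1+2\varepsilon}$. The chain rule and (6) prove (a). ∎

### B. Entanglement without interaction

We adapt the matrix form of the Kerenidis–de Wolf bound for two-query locally decodable codes [21].

Let $T_i$ be the messages sent to $\mathcal B_i$, let $p_k$ be the law of $(T_1,T_2)$ under $K=k$, and let $\mu_1,\mu_2$ be the marginals of $p_0$. By secrecy, we can remove mass at most $2\varepsilon$ from $p_k$ to obtain a measure $p_k'$ whose marginals are bounded by $\mu_1$ and $\mu_2$. On the supports of $\mu_1$ and $\mu_2$, define
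$$
N_k(T_1,T_2)=\frac{p_k'(T_1,T_2)}{\sqrt{\mu_1(T_1)\mu_2(T_2)}} .
$$
The Cauchy–Schwarz inequality gives $\|N_k\|\le1$.

Let $|\psi\rangle$ purify the servers' state. For $z\in\mathbb F^f$, let $A_i(z,T_i)$ be the sum of the POVM elements for $w_i$, weighted by $\chi(z\cdot w_i)$. This operator is a contraction. By (5), we have $\langle\psi|A_1A_2|\psi\rangle=\chi(z_k)$ on the support of $p_k$.

The vectors
$$
u_z=\bigoplus_{T_1}\sqrt{\mu_1(T_1)}\,A_1^\dagger|\psi\rangle,\qquad v_z=\bigoplus_{T_2}\sqrt{\mu_2(T_2)}\,A_2|\psi\rangle
$$
have norm at most one, and $\chi(-z_k)\langle u_z,(N_k\otimes I)v_z\rangle$ equals the mass of $p_k'$. Summing over $k$, we obtain
$$
(1-2\varepsilon)f\le\Big\|\sum_k\chi(-z_k)N_k\Big\|
$$
for every $z$. For uniform $z$, the coefficients are independent and have mean zero. Symmetrization and (T4) bound the expectation of the right side by $2\sqrt{2f(\Gamma_Q+1)\ln2}$. Since $8\ln2<6$, this proves (b). ∎

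## IX. Example

Let $(r,t,n)=(2,1,3)$ and $\mathbb F=\mathbb F_4$. For each four-bit block, the user receives one four-dimensional system in the query phase, and each server answers with one such system. Any two answers suffice. With $\varepsilon=1/f$, the total cost is
$$
2m+O(\log^2f).
$$
By Theorem 2, the coefficient $2$ is asymptotically optimal. The standard classical protocol costs $3m+\Theta(f)$, and the protocol of [1] costs $2m+\Theta(f)$ including the delivery of entanglement. For files of length $\log^3f$, their total rates tend to zero, whereas ours tends to $1/2$.

## X. Conclusion

We have shown that the standard query of any MMSP can be generated with nearly logarithmic two-way quantum communication, with statistical user secrecy that relies neither on the initial state nor on any server being honest. For threshold structures, this determines the capacity of two-phase SPIR with all communication counted. It also places the transition from zero rate to full capacity at file length of order $\log f$.

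Several questions remain open. We do not know whether logarithmic cost is possible with perfect secrecy, or whether $O(\log f+\log\varepsilon^{-1})$ qubits suffice. Our protocols consume entanglement at least linear in $f$ for each retrieval, and we do not know whether this is necessary. For general access structures, Theorem 1 preserves the download rate of every standard linear protocol, but it does not determine the capacity.

## Appendix: Proof of Lemma 1

**Notation.** Let $P_s$ be the projection on $\mathcal S$ onto the value $s\in\mathbb K^8$ of $\sum_{j\in\mathcal B}(c_j,c_j')$. Put $Z_\theta=\sum_s\chi(\theta\cdot s)P_s$, and define $Z_\theta'$ on $\mathcal T$ in the same way from the other servers' messages.

Every operator $X$ on $\mathcal S$ decomposes as
$$
X=\sum_{d\in\mathbb K^8}X_d,\qquad X_d=\sum_sP_{s+d}XP_s .
$$
The components are orthogonal for the Hilbert–Schmidt inner product, and $X_0=\Delta(X)$.

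Put $L_\alpha=\{(c,\alpha c):c\in\mathbb K^4\}$. Distinct subspaces $L_\alpha$ meet only in zero. Define
$$
\mathcal P_\alpha(X)=\sum_{d\in L_\alpha}X_d=\mathbb E_{\theta\in L_\alpha^\perp}Z_\theta XZ_\theta^\dagger .
$$
This map is the Hilbert–Schmidt projection onto the algebra of operators that commute with all $Z_\theta$, $\theta\in L_\alpha^\perp$. It does not increase the operator norm.

The user's measurement succeeds on the projection $\Pi_\alpha$ onto total sums in $L_\alpha$. Since $X_d$ shifts the total sum by $d$, we have
$$
\Pi_\alpha=\mathbb E_{\theta\in L_\alpha^\perp}Z_\theta\otimes Z_\theta',\qquad
\Pi_\alpha(X\otimes I)\Pi_\alpha=(\mathcal P_\alpha(X)\otimes I)\Pi_\alpha . \tag{7}
$$

**Step 1: Reduction to the successful outcome.** Put
$$
\gamma_\alpha=\operatorname{Tr}_{\mathcal T}\Pi_\alpha\rho_\alpha\Pi_\alpha,\qquad
\gamma_\alpha'=\operatorname{Tr}_{\mathcal T}(I-\Pi_\alpha)\rho_\alpha(I-\Pi_\alpha).
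$$
Every operator $\Delta(X)\otimes I$ commutes with $\Pi_\alpha$, so $\Delta(\gamma_\alpha+\gamma_\alpha')=\Delta(\tau)$. With $W=Z_{(\beta,0)}$, the marginal of the output is $W\gamma_\alpha W^\dagger+\Delta(\gamma_\alpha')$. Hence
$$
\operatorname{Tr}_{\mathcal T}\Lambda_{\alpha,\beta}(\rho_\alpha)-\Delta(\tau)=W\big(\gamma_\alpha-\Delta(\gamma_\alpha)\big)W^\dagger .
$$
The unitary $W$ does not depend on $\alpha$. By duality, it suffices to prove
$$
|\mathbb E_\alpha\operatorname{Tr}O\gamma_\alpha|\le4q^{-1/4} \tag{8}
$$
for every Hermitian $O$ with $\Delta(O)=0$ and $\|O\|\le2$. Put $O_\alpha=\mathcal P_\alpha(O)$. By (7),
$$
\operatorname{Tr}O\gamma_\alpha=\mathbb E_{\theta\in L_\alpha^\perp}\operatorname{Tr}\big[(O_\alpha Z_\theta\otimes Z_\theta')\rho_\alpha\big]. \tag{9}
$$

**Step 2: Elimination of the other servers.** Put $h=\tau^{1/2}$, so that $\|h\|_2=\|h^{1/2}\|_4=1$. Let $X$ act on $\mathcal S$, and let $Y$ be a contraction on $\mathcal T$. Every purification of $\rho_\alpha$ is a purification of $\tau$. Therefore $\operatorname{Tr}[(X\otimes Y)\rho_\alpha]=\operatorname{Tr}(hXhY')$ for some contraction $Y'$. Hölder's inequality gives
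$$
|\operatorname{Tr}[(X\otimes Y)\rho_\alpha]|^2\le\|hXh\|_1^2\le\|h^{1/2}Xh^{1/2}\|_2^2=\operatorname{Tr}(hXhX^\dagger).
$$
Apply this to (9), and use Jensen's inequality. With $h_\alpha=\mathcal P_\alpha(h)$, we obtain
$$
|\operatorname{Tr}O\gamma_\alpha|^2\le\operatorname{Tr}(hO_\alpha h_\alpha O_\alpha)=\operatorname{Tr}(h_\alpha O_\alpha h_\alpha O_\alpha). \tag{10}
$$
The equality holds because $O_\alpha h_\alpha O_\alpha$ is fixed by $\mathcal P_\alpha$.

**Step 3: Average over the key.** Write $h_\alpha=D+E_\alpha$, where $D=\Delta(h)\ge0$. The sets $L_\alpha\setminus\{0\}$ are disjoint, so $\sum_\alpha\|E_\alpha\|_2^2\le1$. Thus $\mathbb E_\alpha\|E_\alpha\|_2\le q^{-1/2}$. Since $\|h_\alpha\|_2\le1$, $\|D\|_2\le1$, and $\|O_\alpha\|\le2$, we have
$$
\operatorname{Tr}(h_\alpha O_\alpha h_\alpha O_\alpha)\le\|D^{1/2}O_\alpha D^{1/2}\|_2^2+8\|E_\alpha\|_2 . \tag{11}
$$

The operator $D^{1/2}$ commutes with every $P_s$, and $\Delta(O)=0$. Hence $D^{1/2}O_\alpha D^{1/2}$ is the sum of the components of $D^{1/2}OD^{1/2}$ indexed by $L_\alpha\setminus\{0\}$. Using disjointness again, we find
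$$
\sum_\alpha\|D^{1/2}O_\alpha D^{1/2}\|_2^2\le\|D^{1/2}OD^{1/2}\|_2^2=\operatorname{Tr}(DODO)\le4 . \tag{12}
$$

Combining (10)–(12), we obtain
$$
|\mathbb E_\alpha\operatorname{Tr}O\gamma_\alpha|^2\le\frac4q+\frac8{\sqrt q}\le\frac{12}{\sqrt q}.
$$
This proves (8), and hence the lemma. ∎
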